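# THE IDEAL PENALTY THEOREM BY THE CHAIN RULE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Christianson's theorem on a parameter free penalty function for equality constraints. For twice continuously differentiable data with independent constraint normals, the theorem says that a feasible point is a strict second order constrained minimum exactly when it is a strict second order unconstrained minimum of the penalty function. We write the penalty function as a composite whose outer function is stationary at any feasible first order point. Its Hessian there is then a single matrix product. No second derivative of the multiplier estimate or of the restoration step enters the proof.

**Key Words.** Chain rule, constrained optimization, differentiable penalty function, second order conditions.

**1. Introduction and Notation.** Our subject is the problem

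$$\text{Minimize } f(u) \text{ subject to } k(u)=0, \qquad u\in\mathbb R^d,\quad k(u)\in\mathbb R^p,\quad p<d.$$

Christianson (Ref. 1) constructed a variant $\phi$ of Fletcher's penalty function (Ref. 2) which needs no penalty parameter, and showed that it detects the strict second order minima among the feasible points. His proof, the only one known to us, expands the Hessian of $\phi$ into nine terms. Four of them contain second derivatives of auxiliary maps which the hypotheses make only once continuously differentiable, and a remark after the proof explains how to interpret them. The proof given here never forms these terms.

Throughout, $f$ and $k$ are $C^2$ on an open set $U$, and the Jacobian $N=Dk$ has rank $p$ on $U$. Vectors are columns and a prime denotes transposition. We put $\mathcal M=\{u\in U:k(u)=0\}$ and

$$g=\nabla f,\qquad \hat N=N'(NN')^{-1},\qquad P=\hat NN,\qquad Q=I-P.$$

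These are $C^1$ functions on $U$. The matrices $P$ and $Q$ are complementary orthogonal projections, and $N\hat N=I$ gives $NQ=0$.

We shall use the following form of the product rule. Let the matrix function $B$ be continuous at $u^*$, and let the vector function $b$ be differentiable at $u^*$ with $b(u^*)=0$. Then $Bb$ is differentiable at $u^*$, and

$$D(Bb)=B\,Db\quad\text{at }u^*, \tag{1}$$

because $(Bb)(u^*+h)=\big(B(u^*)+o(1)\big)\big(Db(u^*)h+o(\|h\|)\big)$.

**2. Strict Second Order Minima.** The Lagrangian, the multiplier estimate, the restoration step and the restored point are

$$L(u,\lambda)=f(u)-\lambda'k(u),\qquad \lambda^*=\hat N'g,\qquad n=\hat Nk,\qquad m(u)=u-n(u).$$

Note that $g-N'\lambda^*=Qg$. When this vanishes, $\lambda^*$ is the unique solution of $N'\lambda=g$.

Given $u^*\in\mathcal M$, let $W$ be the Hessian of $L(\cdot,\lambda)$ at $u^*$, with $\lambda$ fixed at $\lambda^*(u^*)$. As in Ref. 1, $u^*$ is a *strict second order constrained minimum* of $f$ if, at $u^*$,

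(i) $Qg=0$, and

(ii) $z'Wz>0$ whenever $z\neq0$ and $Pz=0$.

It is a *strict second order unconstrained minimum* of a function if the gradient of that function vanishes at $u^*$ and has a positive definite Jacobian there. The existence of this Hessian is part of what must be proved.

The idea is to regard $m$, $\lambda^*$ and $n$ as three independent arguments. In these arguments the penalty function is $C^2$, and (i) makes it stationary in all three at once. This gives a direct route to Theorem 2.1 of Ref. 1.

**Theorem 2.1 (Christianson).** Let $f,k$ be $C^2$ on the open set $U$, with $Dk$ of full row rank there. On the open set $\{u\in U:m(u)\in U\}$, which contains $\mathcal M$, put

$$\phi(u)=L(m(u),\lambda^*(u))+\tfrac12\|n(u)\|^2.$$

Then $u^*\in\mathcal M$ is a strict second order constrained minimum of $f$ if and only if it is a strict second order unconstrained minimum of $\phi$.

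**Proof.** Write $\phi=F\circ T$, where

$$F(x,\lambda,v)=L(x,\lambda)+\tfrac12\|v\|^2,\qquad T=(m,\lambda^*,n).$$

Since $F$ is $C^2$ and $T$ is $C^1$, the chain rule gives

$$\nabla\phi=(DT)'\,(\nabla F\circ T), \tag{2}$$

in which the first factor is continuous and the second is $C^1$.

At $u^*$ we have $k=0$, so $n=0$, $m=u^*$, and $Dn=\hat NN=P$ by (1). Writing $\Lambda=D\lambda^*(u^*)$, we find at $u^*$

$$DT=\begin{pmatrix}Q\\ \Lambda\\ P\end{pmatrix},\qquad \nabla F\circ T=\begin{pmatrix}g-N'\lambda^*\\ -k\\ n\end{pmatrix}=\begin{pmatrix}Qg\\0\\0\end{pmatrix}.$$

Hence $\nabla\phi(u^*)=Qg$. Both kinds of minimum therefore require (i), which we now assume.

The second factor of (2) then vanishes at $u^*$. By (1), the Hessian of $\phi$ exists at $u^*$ and equals $(DT)'(\nabla^2F)(DT)$. As $NQ=0$, this is

$$\nabla^2\phi(u^*)=\begin{pmatrix}Q&\Lambda'&P\end{pmatrix}\begin{pmatrix}W&-N'&0\\-N&0&0\\0&0&I\end{pmatrix}\begin{pmatrix}Q\\ \Lambda\\ P\end{pmatrix}=QWQ+P. \tag{3}$$

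The matrix $QWQ+P$ is block diagonal for the orthogonal splitting $\ker P\oplus\ker Q$. Its quadratic form is $z'Wz$ on the first summand and $\|z\|^2$ on the second. So it is positive definite if and only if (ii) holds. **QED.**

It is a real advantage that $\lambda^*$ is differentiated only once. For $f=u_1^2+|u_2|^3$ and $k=u_2$ the hypotheses hold, but $\lambda^*=3u_2|u_2|$ has no second derivative at the minimum $u^*=0$.

The smoothness statements which follow the theorem in Ref. 1 were not needed above, but they too can be read from (2). The function $\phi$ is $C^1$ on its domain, and is $C^2$ there if $f$ and $k$ are $C^3$. With $C^2$ data it is twice differentiable at every point of $\mathcal M$, stationary or not. Indeed, at such a point (1) shows that $\partial_jn=\hat N\partial_jk+(\partial_j\hat N)k$ is differentiable, and hence so are the blocks $Dm$ and $Dn$ of $DT$. The remaining block contributes $-(D\lambda^*)'(k\circ m)$ to (2), and (1) applies to this because $k\circ m$ vanishes on $\mathcal M$.

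**3. Other Penalty Functions and Earlier Work.** We keep the hypotheses of Theorem 2.1. The value of $\Lambda$ played no part in its proof. We may therefore replace $\lambda^*$ in $\phi$ by any $C^1$ function with the same value at $u^*$. This covers the alternative $\lambda^*\circ m$ mentioned in Section 3 of Ref. 1.

Fletcher's function is a composite of the same $F$. For $\mu>0$,

$$\psi_\mu=f-g'n+\tfrac{\mu}{2}\|n\|^2=F(u,\lambda^*,\sqrt\mu\,n).$$

At a feasible point satisfying (i), the product in (3) becomes $W-N'\Lambda-\Lambda'N+\mu P$, and now $\Lambda$ must be computed. Applying (1) to the identity $\hat N'(g-N'\lambda^*)=0$ gives $\Lambda=\hat N'W$, so that

$$\nabla^2\psi_\mu(u^*)=QWQ-PWP+\mu P.$$

This formula is known: it appears, with $\mu=2\sigma$, in the proof of Theorem 4 of Ref. 3 (see also Ref. 4). The parameter is needed to overcome $-PWP$. Using $m$ instead of $u$ as the first argument of $F$ removes that term.

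The constraint dissolving functions of Ref. 5, and the related penalty of Ref. 6, also use a restored point. They have the form $f(\mathcal A(u))+\frac\beta2\|k(u)\|^2$. Their outer function $f$ is generally not stationary at a constrained minimum, so the Hessian involves second derivatives of $\mathcal A$ (Ref. 5, Proposition 3.8). Having the Lagrangian as the outer function is what lets us avoid such terms.

The individual ingredients of our proof are not new. The function $\phi$, the identity $Dn=P$ on $\mathcal M$ and the matrix $QWQ+P$ come from Ref. 1. That paper also notes the rule (1), as the implicit justification for its term by term expansion. It is classical that a Hessian at a critical point transforms by first derivatives alone (Ref. 7, Section 2), and this is used for retractions in Ref. 8, Section 5.5. Penalty functions with the multipliers as independent variables appear in Ref. 9, and Ref. 10 relates them to Fletcher's. Our contribution is the factorization $\phi=F\circ T$, which allows (1) to be applied to the whole gradient in one step.

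**4. Conclusion.** For $C^2$ data with independent constraint normals, Christianson's theorem reduces to the chain rule (2) and the matrix product (3). The same step establishes that the Hessian exists and finds its value, so no separate regularity argument is required. Like the original, the result concerns equality constraints and feasible points only. It makes no assertion about infeasible minima of $\phi$.
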